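# Optimal Resampling from a Sliding Window for Off-policy Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance Resampling (IR) corrects off-policy data by drawing transitions from a buffer and applying unweighted updates. Its bias is of order $1/n$ for a buffer of $n$ independent transitions, and the better selection rules found since also assume independence. A replay buffer, however, holds a piece of a single trajectory. In this work, we determine exactly, for every $n$, the smallest worst-case bias that any resampling rule can have on such a buffer. It is attained by Backward Resampling, which needs the policies but no information about the dynamics. The optimal bias is exponentially small in $n$, whereas the worst-case bias of IR is of order $1/\sqrt n$. If the importance ratios are positive, the optimal bias is zero from an explicit buffer size onward. We also determine the price of low variance: a scheduled variant asymptotically matches the variance of IR while keeping the optimal bias for a buffer of half the size, and this halving of the exponent is unavoidable for rules with the effective sample size of IR.

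## 1 Introduction

An agent that learns many predictions from one stream of experience must learn most of them off-policy. The usual correction multiplies each update by an importance sampling (IS) ratio, which makes some updates very large. Schlegel et al. (2019) proposed Importance Resampling (IR), which draws transitions from a buffer in proportion to their ratios and leaves the updates unweighted. Their bias theorem states that, for $n$ i.i.d. transitions, IR has the same $O(1/n)$ bias as weighted importance sampling (WIS). To obtain consistency with a sliding window, they multiply the update by the average ratio in the buffer. This variant, BC-IR, is unbiased, but its updates are again rescaled by a random factor.

Much more is now known about selecting one of $n$ *independent* samples. Cardoso et al. (2022) reduce the bias of WIS exponentially by iterating the resampling step. Block and Polyanskiy (2023) find the optimal error under an $f$-divergence constraint, up to logarithmic factors. Independent Metropolis–Hastings has smaller bias than importance resampling (Deligiannidis et al., 2024; Kurennoy et al., 2026). For ratios bounded by $M$, the minimax error is $(1-1/M)^n$ (Kurennoy et al., 2026; Shin et al., 2026), and Shin et al. match the guarantee of rejection sampling at its best clipping threshold. When both distributions are known, the best selection rule solves an optimal transport problem (Sun et al., 2023).

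These results do not cover a replay buffer. Along a trajectory, an action affects both the selection probabilities and the states that follow it. A rule that corrects the action distribution can therefore distort the state distribution.

In this work, we solve the selection problem for trajectories, with no assumption on the mixing time. We (a) give the exact minimax bias for every buffer size and every finite collection of policy pairs, with a rule that attains it; (b) find the smallest window for which unweighted resampling can be consistent; and (c) find the best bias exponent compatible with the effective sample size of IR. The bounds of Shin et al. extend to trajectories as a corollary. Our rules use the action distributions at each state, while several of the methods above need only unnormalized ratios. This information is available in off-policy prediction, where the policies are known.

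Several ingredients have precedents. Cutting a likelihood ratio into slices comes from greedy rejection sampling (Harsha et al., 2007), where the slices are taken from the bottom up. We take them from the top down. Scanning backward in time recalls coupling from the past (Propp and Wilson, 1996), and selecting a position without disturbing the sequence around it recalls extra head rules (Holroyd and Peres, 2005). Rejection sampling has been applied to logged data by Li et al. (2011) and Mandel et al. (2016), and our low-variance rule uses a recency-weighted average like that of Mahmood and Sutton (2015). Our first lower bound starts from the observation, standard in the independent case, that a rule cannot return a sample missing from its buffer.

## 2 Background

Consider a finite MDP with dynamics $\mathrm P$, behavior policy $\mu$ and target policy $\pi$, where $\pi(a|s)>0$ implies $\mu(a|s)>0$. Actions with $\mu(a|s)=0$ are ignored. Write $X_t=(S_t,A_t,S_{t+1})$ for a transition, $\rho=\pi/\mu$ for the IS ratio, and $\rho_t=\rho(S_t,A_t)$. An update $\Delta$ is a vector-valued function of a transition, such as the TD update $\delta\nabla_\theta V_\theta(s)$. As in Schlegel et al. (2019), $\theta$ is held fixed in the analysis. The goal is to estimate

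$$\mathbb E_\pi[\Delta]=\sum_{s,a,s'}d_\mu(s)\,\pi(a|s)\,\mathrm P(s'|s,a)\,\Delta(s,a,s'),$$

where $d_\mu$ is the stationary distribution under $\mu$.

The buffer at time $t$ is $B_t=(X_{t-n+1},\dots,X_t)$, and $X_{t-j}$ has *age* $j$. A *resampling rule* produces a probability vector $w=(w_0,\dots,w_{n-1})$ over ages, using the history and its own randomness. It draws $k$ ages independently from $w$ and averages the corresponding updates. Its bias is

$$\mathrm{Bias}(w)=\max_{0\le f\le 1}\Big|\,\mathbb E\sum_{j=0}^{n-1}w_jf(X_{t-j})-\mathbb E_\pi[f]\,\Big|.$$

This is the total variation distance between the law of a resampled transition and the target. Each coordinate of an update has bias at most $\mathrm{Bias}(w)$ times its range.

IR is the rule $w_j=\rho_{t-j}/(n\bar\rho)$, where $\bar\rho$ is the average ratio in the buffer. We take $w$ uniform if $\bar\rho=0$. Its mini-batch update is denoted $X_{\mathrm{IR}}$, and the conditional mean of this update given the buffer is the WIS estimator $X_{\mathrm{WIS}^*}$. IS and BC-IR rescale their updates, so they are not resampling rules in this sense.

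## 3 Backward Resampling

In this section, we define Backward Resampling (BR) and study its bias, consistency and variance. We fix a finite set $\mathcal P$ of pairs $(\mu,\pi)$ of action distributions. For a given prediction problem, one can take the pairs that occur at its states.

**Assumption 1.** The MDP is finite and irreducible under $\mu$, and $(\mu(\cdot|s),\pi(\cdot|s))\in\mathcal P$ for every state $s$. Unless stated otherwise, the trajectory $(X_t)_{t\in\mathbb Z}$ is stationary.

We call any such MDP, together with its policies, an *environment*. Let $\rho_{\min}$ and $\rho_{\max}$ be the extreme ratios in $\mathcal P$. For $v\in\mathbb R$, define

$$H(v)=\max_{(\mu,\pi)\in\mathcal P}\mathbb E_{a\sim\mu}(\rho(a)-v)_+,\qquad G(v)=H(v)+v-1=\max_{(\mu,\pi)\in\mathcal P}\mathbb E_{a\sim\mu}(v-\rho(a))_+ .$$

Thus $H(v)$ is the largest mass lost by clipping the ratios at $v$. Consider the recursion

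$$v_{j+1}=G(v_j)-H(v_0),\qquad j=0,\dots,n-1. \tag{1}$$

Let $M_n$ be the largest $v_0\in[1,\rho_{\max}]$ for which $v_n\le 0$, and set

$$\lambda_n=H(M_n).$$

From now on, $(v_j)$ is the sequence started at $v_0=M_n$. Lemma B.2 shows that $M_n$ exists and that $v_0\ge v_1\ge\dots\ge v_n=0$. Since $v_n$ is nondecreasing in $v_0$, bisection finds $M_n$.

To treat all states alike, we replace the ratio by a variable whose law does not depend on the state. The function $H$ is convex and piecewise linear, equals $1-v$ for $v\le0$, and vanishes for $v\ge\rho_{\max}$. Hence $H(v)=\mathbb E(R-v)_+$ for a finitely supported $R\ge0$ with mean one. A theorem of Strassen (1965) states that if integrable $U$ and $R$ have equal means and $\mathbb E(U-v)_+\le \mathbb E(R-v)_+$ for all $v$, then they can be coupled so that $\mathbb E[R\mid U]=U$. At each state, we can therefore couple $R$ with $a\sim\mu(\cdot|s)$ so that

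$$\mathbb E[R\mid s,a]=\rho(s,a). \tag{2}$$

Finding the coupling is a finite linear feasibility problem for each pair in $\mathcal P$. If there is only one pair, then $R=\rho$.

BR scans the buffer from newest to oldest and returns the first transition it accepts. At age $j$, it accepts with probability

$$\varphi_j(s,a)=\frac{\mathbb E[\min(R,v_j)-\min(R,v_{j+1})\mid s,a]}{v_j-v_{j+1}}, \tag{3}$$

with $\varphi_j=1$ if the denominator is zero. If it accepts nothing, it returns the oldest transition. A mini-batch consists of $k$ independent scans. Proofs are given in Appendix B.

### 3.1 Bias of BR

Our main result is that BR is exactly optimal.

**Theorem 3.1 (Minimax bias for a buffer of size $n$).** For every $n\ge1$:

(a) In every environment, the transition returned by BR has law $d_\mu(s)\tilde\pi(a|s)\mathrm P(s'|s,a)$, for a policy $\tilde\pi$ within total variation $\lambda_n$ of $\pi$ at every state. In particular, BR has bias at most $\lambda_n$.

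(b) There is an environment with at most $n$ states in which every resampling rule has bias at least $\lambda_n$, even a rule that knows the dynamics.

BR thus preserves the state distribution exactly. The next corollary describes the size of $\lambda_n$. Write $G^n$ for the $n$-fold composition, and set

$$n_0=\min\{n\ge1:G^n(\rho_{\max})=0\},\qquad z=\max_{(\mu,\pi)\in\mathcal P}\mu\{a:\rho(a)=0\},$$

with $\min\emptyset=\infty$.

**Corollary 3.1.1.**

(a) For every $M>0$, $\ \lambda_n\le H(M)+\big(1-\frac{1-H(M)}{M}\big)^n$. In particular, $\lambda_n\le(1-1/\rho_{\max})^n$.

(b) $\lambda_n=0$ if and only if $n\ge n_0$. If $z=0$, then $n_0\le1+\lceil\rho_{\max}\log(\rho_{\max}/\rho_{\min})\rceil$.

(c) If $z>0$, then $z^n\le\lambda_n\le Cz^n$, where $C$ depends only on $\mathcal P$.

Part (a) is the bound that Shin et al. (2026, Theorem 1) prove for independent samples. Parts (b) and (c) show that the optimum can be much smaller. IR, in contrast, does not keep even its $1/n$ rate uniformly over environments.

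**Proposition 3.2.** Let $\sigma^2=\max_{\mathcal P}\mathrm{Var}_\mu(\rho)>0$. IR has bias at most $\sigma/(2\sqrt n)$ in every environment. For every sufficiently large $n$, there is an environment in which its bias is at least $\sigma/(5\sqrt n)$.

### 3.2 Consistency of BR

We next fix the buffer size and let the number of interactions grow. The following theorem says exactly when consistency is possible without a correction factor such as that of BC-IR.

**Theorem 3.3.** Let $X_{\mathrm{BR}}^{(t)}$ be the BR update from the $t$-th full buffer. In every environment and from every initial state,

$$\frac1T\sum_{t=1}^TX^{(t)}_{\mathrm{BR}}\to\mathbb E_{\tilde\pi}[\Delta]\quad\text{almost surely}.$$

If $n\ge n_0$, the limit is $\mathbb E_\pi[\Delta]$. If $n<n_0$, there are an environment and a $\{0,1\}$-valued update for which the time average of every resampling rule has limit superior at most $\mathbb E_\pi[\Delta]-\lambda_n$ almost surely.

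### 3.3 Variance of Updates

BR mostly returns recent transitions, so it loses the averaging that a large buffer provides. The effective sample size $1/\|w\|_2^2$ measures this loss. Indeed, if each stored update carries independent unit-variance noise that the rule does not see, the noise adds exactly $\mathbb E\|w\|_2^2$ to the variance of the weighted average.

Call a sequence of rules, one for each $n$, *efficient* if

$$n\,\mathbb E\|w\|_2^2\le\mathbb E[\rho_t^2]+o(1)\quad\text{uniformly over environments}.$$

IR is efficient (Appendix B.4). Appendix A defines Scheduled BR (S-BR), which spreads the output of each scan over later time steps. Below, $\mathbb V$ is the trace of the covariance.

**Theorem 3.4.** For $n\ge8$, S-BR has bias at most $\lambda_{\lceil n/2\rceil}$ in every environment. It is efficient. Moreover, for every fixed environment and update, as $n\to\infty$,

$$\mathbb E\Big\|\sum_jw_j\Delta(X_{t-j})-X_{\mathrm{WIS}^*}\Big\|_2^2=o\Big(\frac1n\Big),\qquad \mathbb V(X_{\text{S-BR}})=\mathbb V(X_{\mathrm{IR}})+o(1)\Big(\frac1n+\frac1k\Big),$$

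uniformly in the mini-batch size $k$.

When $z=0$, S-BR is therefore exactly unbiased for $n\ge\max(8,2n_0-1)$, at no first-order cost in variance. When $z>0$, as for a deterministic target policy with an exploring behavior, its bias is $O(z^{n/2})$ rather than $O(z^n)$. This loss is necessary.

**Theorem 3.5.** If $z>0$, every efficient sequence of rules has worst-case bias at least $z^{n/2+o(n)}$, even if the rules know the dynamics.

## 4 Examples

We evaluate $\lambda_n$ in four cases. The first two use policies from the experiments of Schlegel et al. (2019).

**Markov chain.** Let $\mu=[0.9,0.1]$ and $\pi=[0.1,0.9]$. Then $G^j(9)=(10\cdot0.9^j-1)_+$, so $n_0=22$. A window of 22 transitions allows exactly unbiased resampling under any dynamics, and a window of 21 does not.

**Four Rooms.** The target is deterministic, and the behavior takes the target action with probability $0.25$ or $0.05$. Here $z=1-1/\rho_{\max}=0.95$, so $\lambda_n=0.95^n$. At $n=2500$, the bias of BR is below $10^{-55}$ and that of S-BR is below $10^{-27}$.

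**A window of two.** Let $\mu=[\frac12,\frac12]$ and $\pi=[\frac14,\frac34]$. The rule of Shin et al. (2026) has error $\frac34 3^{-n}$ on independent samples. Here $n_0=2$. With $n=2$, BR returns the newest transition if it used the second action, and the previous transition otherwise.

**The cost of dependence.** Let $\mu=[\frac13,\frac13,\frac13]$, $\pi=[\frac19,\frac39,\frac59]$ and $n=2$. For independent transitions, returning the one with the larger action is unbiased. Recursion (1) gives $(v_0,v_1,v_2)=(\frac32,\frac12,0)$ and $\lambda_2=\frac1{18}$. The optimum for trajectories can thus be strictly larger than the optimum for independent samples.

## 5 Conclusion

We determined the minimax bias of resampling from a sliding window, the smallest window that permits consistency, and the best bias exponent at the effective sample size of IR. The results concern the update at fixed value-function weights, and the variance comparison is asymptotic. Natural next steps are finite-time guarantees for the learned weights and an empirical comparison of S-BR with IR.

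## A Scheduled Backward Resampling

For $n\ge8$, set

$$n'=\lceil n/2\rceil,\quad h=\lceil\sqrt n\rceil,\quad L=\lfloor n/2\rfloor-h\ge1,\quad \beta=\frac{n^{-1/3}}{\rho_{\max}},\quad K=n^3 .$$

### A.1 Tokens

At each time $i$, run BR with fresh randomness on the $n'$ transitions ending at time $i-h$. Let $J_i$ be the time index it returns. With $e_u$ the point mass at time $u$, define the *token*

$$\nu_i=\sum_{j<h}\beta\rho_{i-j}\Pi_{i,j}\,e_{i-j}+\Pi_{i,h}\,e_{J_i},\qquad \Pi_{i,j}=\prod_{0\le l<j}(1-\beta\rho_{i-l}).$$

This is a probability distribution on time indices. Call the token *long* if $J_i\le i-2h$, and *short* otherwise.

Since $L+h+n'=n$, every token is still supported in the buffer after a delay of $L$ steps. Since $2L+2h\le n$, a short token is still supported in the buffer after a delay of $2L$ steps.

### A.2 Schedule

Divide time into blocks of length $K$, with an independent uniform offset. Label the tokens of one block $1,\dots,K$. They are spent in *slots* $1,\dots,K$, where slot $u$ occurs at time $u+L$. In slot $u$, S-BR samples from $\sum_iQ_{iu}\nu_i$, for a doubly stochastic matrix $Q$ built as follows.

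The default plan is

$$Q^0_{iu}=\frac{\mathbf 1\{|i-u|\le L\}+\mathbf 1\{i+u-1\le L\}+\mathbf 1\{2K+1-i-u\le L\}}{2L+1}.$$

It describes a uniform step in $\{-L,\dots,L\}$, reflected at the ends of the block. The matrix is symmetric and doubly stochastic, and vanishes when $|i-u|>L$.

S-BR follows $Q^0$ until the first long token $\tau$ of the block is created, if there is one. The slots not yet used at that time start at $u_0=\max(1,\tau-L)$. Each of them is then filled with one unit of the block's unspent token mass, oldest token first.

**Lemma A.1.** S-BR uses each token only at or after its creation, and only while its support lies in the buffer.

*Proof.* Under $Q^0$, only short tokens are used, with delays in $[0,2L]$. Suppose a switch occurs. Let $m_i$ be the unspent mass of tokens $1,\dots,i$ at the switch.

Slots before $u_0$ used only tokens before $\tau$, so $m_i=i-u_0+1$ for $i\ge\tau-1$. Each token $i\ge\tau$ therefore fills exactly slot $i$, and has delay $L$.

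A token $i<\tau$ is short and already exists. Under $Q^0$, the unspent mass of tokens $1,\dots,i$ would have fitted in slots $u_0,\dots,i+L$. Hence $m_i\le(i+L-u_0+1)_+$, and the oldest-first order also spends it by slot $i+L$. Its delay is at most $2L$. ∎

## B Additional Theoretical Results and Proofs

Let $\mathcal F_t=\sigma(X_u:u\le t)$, which includes $S_{t+1}$. The variables $\xi_t=\rho_t-1$ are martingale differences for this filtration, and $|\xi_t|\le\rho_{\max}$.

### B.1 Bias of BR

The first lemma explains why the scan runs backward.

**Lemma B.1.** Let $\varphi_0,\dots,\varphi_{n-1}$ be any $[0,1]$-valued acceptance functions such that $c_j=\sum_a\mu(a|s)\varphi_j(s,a)$ does not depend on $s$. Put $r_j=\prod_{i<j}(1-c_i)$ and $g=\sum_{j<n}r_j\varphi_j$. Then the backward scan reaches age $j\le n-1$ with probability $r_j$. Its output has law $d_\mu\tilde\pi\mathrm P$, for a policy with $\tilde\pi(a|s)\ge\mu(a|s)g(s,a)$.

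Consequently, if $0\le g_0\le\min(g,\rho)$ has $\mu(\cdot|s)$-mean at least $1-\varepsilon$, then $\tilde\pi(\cdot|s)$ is within total variation $\varepsilon$ of $\pi(\cdot|s)$.

*Proof.* We have $\mathbb E[1-\varphi_i(X_{t-i})\mid\mathcal F_{t-i-1}]=1-c_i$. Applying this for $i=0,\dots,j-1$ in turn gives, for any function $f$,

$$\mathbb E\Big[f(X_{t-j})\prod_{i<j}\big(1-\varphi_i(X_{t-i})\big)\Big]=r_j\,\mathbb E f(X_{t-j}).$$

Taking $f=1$ proves the first claim. The oldest transition is returned whenever it is reached. By stationarity, the output therefore has density

$$\tilde g=\sum_{j<n-1}r_j\varphi_j+r_{n-1}\ \ge\ g$$

with respect to $d_\mu\mu\mathrm P$. At every state, the $\mu$-mean of $\tilde g$ is $\sum_{j<n-1}(r_j-r_{j+1})+r_{n-1}=1$. So $\tilde\pi=\mu\tilde g$ is a policy. Finally, $\tilde\pi$ and $\pi$ both dominate $\mu g_0$, which gives the last claim. ∎

**Lemma B.2.** $M_n$ exists, $v_1=v_0-1$, and $v_0\ge\dots\ge v_n=0$. The functions (3) satisfy the hypothesis of Lemma B.1, with

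$$r_j=1+\lambda_n-H(v_j)=v_j-v_{j+1}\qquad(0\le j<n). \tag{4}$$

Moreover, $r_j\le(1-p)^j$ for some $p>0$ that depends only on $\mathcal P$.

*Proof.* The function $G$ is continuous, nonnegative and nondecreasing, and vanishes on $(-\infty,0]$. For any starting point, (1) gives $v_1=v_0-1$. Monotonicity of $G$ then makes the sequence nonincreasing. Starting from $v_0=1$ gives $v_n\le v_1=0$, so $M_n$ exists by continuity. If $M_n<\rho_{\max}$, maximality and continuity give $v_n=0$. If $M_n=\rho_{\max}$, then $v_n=G(v_{n-1})\ge0$, so again $v_n=0$.

Put $r'_j=1+\lambda_n-H(v_j)$ for $j\le n$. Then $r'_0=1$, and (1) gives $r'_j=v_j-v_{j+1}$ for $j<n$. The numerator of (3) lies in $[0,r'_j]$. At every state $\mathbb E\min(R,v)=1-H(v)$, so this numerator has $\mu$-mean $H(v_{j+1})-H(v_j)=r'_j-r'_{j+1}$. Hence $c_j$ is independent of the state and $r'_{j+1}=r'_j(1-c_j)$. This also holds when $r'_j=0$, since then $v_{j+1}=v_j$ and $c_j=1$. Thus $r_j=r'_j$.

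Let $p$ be the behavior probability of an action that attains $\rho_{\max}$, so that $H(x)\ge p(\rho_{\max}-x)$. For $0\le x<y\le\rho_{\max}$, convexity gives

$$\frac{H(x)-H(y)}{y-x}\ge\frac{H(x)}{\rho_{\max}-x}\ge p .$$

Therefore $r_j-r_{j+1}\ge p\,r_j$. ∎

**Proof of Theorem 3.1(a).** By (3) and (4), the sum defining $g$ telescopes:

$$g(s,a)=\mathbb E[\min(R,M_n)\mid s,a].$$

By (2), $g\le\rho$. Its $\mu$-mean at every state is $1-H(M_n)=1-\lambda_n$. Apply Lemma B.1 with $g_0=g$. ∎

**Proof of Theorem 3.1(b).** We may assume $\lambda_n>0$. The states are $s=0,\dots,n-1$. Give state $s$ a pair $(\mu_s,\pi_s)\in\mathcal P$ that attains $H(v_s)$. Put $E_s=\{a:\pi_s(a)>v_s\mu_s(a)\}$ and $p_s=\mu_s(E_s)$. Then

$$H(v_s)=\pi_s(E_s)-v_sp_s. \tag{5}$$

Since $H(v_s)\ge\lambda_n>0$, we have $p_s>0$.

Call a transition from $s$ a *hit* if its action is in $E_s$, and let $f$ be the indicator of a hit. After a hit, the next state is $n-1$. Otherwise it is $\max(s-1,0)$. State $n-1$ is reachable from every state, so the states reachable from it form an environment. Let $d$ be its stationary distribution.

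We have $S_t=0$ exactly when none of the previous $n-1$ transitions is a hit. Hence

$$\mathbb P(B_t\text{ contains a hit})=1-d(0)(1-p_0). \tag{6}$$

Next, (4) and (5) give

$$\pi_s(E_s)=1+\lambda_n+v_{s+1}-(1-p_s)v_s. \tag{7}$$

Let $\Phi(s)=v_{s+1}$. Since $v_n=0$ and $v_1=v_0-1$,

$$\mathbb E[\Phi(S_{t+1})\mid S_t=s]=(1-p_s)\big(v_s-\mathbf 1\{s=0\}\big).$$

Stationarity gives $\mathbb E\Phi(S_{t+1})=\mathbb E\Phi(S_t)$, that is,

$$\sum_sd(s)\big[v_{s+1}-(1-p_s)v_s\big]=-d(0)(1-p_0).$$

Averaging (7) over $d$ and using (6), we obtain

$$\mathbb E_\pi[f]=\lambda_n+\mathbb P(B_t\text{ contains a hit}). \tag{8}$$

For every rule, $\sum_jw_jf(X_{t-j})\le\mathbf 1\{B_t\text{ contains a hit}\}$. Its bias is therefore at least $\lambda_n$. ∎

**Proof of Corollary 3.1.1.** (a) Use $\varphi_j=\mathbb E[\min(R,M)\mid s,a]/M$ at every age. This function has mean $c=(1-H(M))/M$ at every state. Lemma B.1 applies with

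$$g_0=\big(1-(1-c)^n\big)\,\mathbb E[\min(R,M)\mid s,a],$$

whose mean is at least $1-H(M)-(1-c)^n$. This rule has bias at most $H(M)+(1-c)^n$ in every environment. By Theorem 3.1(b), $\lambda_n$ is no larger.

(b) We have $\lambda_n=0$ exactly when $M_n=\rho_{\max}$. By (1), this holds exactly when $G^n(\rho_{\max})=0$. Convexity, together with $G(0)=0$ and $G(\rho_{\max})=\rho_{\max}-1$, gives $G(v)\le(1-1/\rho_{\max})v$ on $[0,\rho_{\max}]$. Thus $G^j(\rho_{\max})\le\rho_{\max}e^{-j/\rho_{\max}}$. If $z=0$, then $\rho_{\min}>0$ and $G$ vanishes on $[0,\rho_{\min}]$, which gives the bound on $n_0$.

(c) Take a one-state environment whose pair attains $z$, and let $f=\mathbf 1\{\rho>0\}$. Then $\mathbb E_\pi[f]=1$, while $f$ vanishes on the whole buffer with probability $z^n$. Theorem 3.1(a) now gives $\lambda_n\ge z^n$.

Conversely, $v_n=0$ gives $\lambda_n=G(v_{n-1})\le G^n(\rho_{\max})$. After a number of steps that depends only on $\mathcal P$, the iterates $G^j(\rho_{\max})$ lie below the smallest positive ratio. There $G(v)=zv$. ∎

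### B.2 Bias of IR on a trajectory

**Proof of Proposition 3.2.** Label the buffer $1,\dots,n$. For $0\le f\le1$, put $g_i=f(X_i)-\frac12$, and let $W$ be the average of the $g_i$ under the IR weights. Then $|W|\le\frac12$ and

$$W=\frac1n\sum_i\rho_ig_i+(1-\bar\rho)W. \tag{9}$$

The first term is unbiased, so the bias for $f$ is $|\mathbb E[(\bar\rho-1)W]|$. Orthogonality of martingale differences gives $\mathbb E(\bar\rho-1)^2\le\sigma^2/n$, which proves the upper bound.

For the lower bound, use a pair with variance $\sigma^2$ at every state, and let the state record the last $n-1$ actions. The $\xi_i$ are then i.i.d. Put

$$T_i=\sum_{l=1}^{n-1}(n-l)\xi_{i-l},\qquad f(X_i)=\mathbf 1\{T_i>0\}.$$

Here $g_i$ is $\mathcal F_{i-1}$-measurable. By (9),

$$W-\frac1n\sum_ig_i=\frac1n\sum_i\xi_ig_i+(1-\bar\rho)W,$$

and each term on the right has $L^2$ norm at most $\sigma/(2\sqrt n)$. Also, $\mathbb E[\xi_jg_i]=0$ for $j\ge i$. Cauchy–Schwarz and stationarity give

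$$\mathbb E[(\bar\rho-1)W]\ge\frac1{n^2}\sum_{j<i}\mathbb E[\xi_jg_i]-\frac{\sigma^2}n=\frac{\mathbb E[T_ng_n]}{n^2}-\frac{\sigma^2}n=\frac{\mathbb E|T_n|}{2n^2}-\frac{\sigma^2}n .$$

By Lindeberg's theorem, $T_n/(\sigma\sqrt{n^3/3})$ converges in law to a standard normal $Z$. Its second moments are bounded, so its absolute first moment converges too. Since $\mathbb E|Z|/(2\sqrt3)>0.23$, the claim follows. ∎

### B.3 Consistency under a sliding window

**Proof of Theorem 3.3.** The buffers form a finite Markov chain, irreducible on the buffers of positive probability. The conditional mean of a BR update given the trajectory is a fixed function of the buffer. By the ergodic theorem and Theorem 3.1(a), its time average tends to $\mathbb E_{\tilde\pi}[\Delta]$ almost surely. Given the trajectory, the sampling errors are independent, centered and bounded, so their average tends to zero. If $n\ge n_0$, then $\tilde\pi=\pi$.

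If $n<n_0$, take the environment and $\Delta=f$ from the proof of Theorem 3.1(b). Every mini-batch average is at most $\mathbf 1\{B_t\text{ contains a hit}\}$. By (8) and the ergodic theorem, the time average of this indicator tends to $\mathbb E_\pi[f]-\lambda_n$. ∎

### B.4 Bias and variance of S-BR

We first check that IR is efficient. For $0<\varepsilon<1$, Azuma's inequality gives

$$\mathbb P(|\bar\rho-1|>\varepsilon)\le2e^{-n\varepsilon^2/(2\rho_{\max}^2)}.$$

On this event, $n\|w\|_2^2\le n$. Off it, $n\|w\|_2^2\le(1-\varepsilon)^{-2}\frac1n\sum_j\rho_{t-j}^2$. Taking $\varepsilon=n^{-1/4}$ proves efficiency.

**Proof of Theorem 3.4.** Regard $w$ as a measure on time indices. For any such measure $\nu$, write $\nu(f)=\sum_u\nu(\{u\})f(X_u)$.

*Bias.* A draw from $\nu_i$ is a backward scan with acceptance function $\beta\rho$ for $h$ steps, followed by the acceptance functions of BR for size $n'$. In Lemma B.1,

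$$g=\big(1-(1-\beta)^h\big)\rho+(1-\beta)^h\,\mathbb E[\min(R,M_{n'})\mid s,a]\le\rho,$$

and $g$ has mean at least $1-\lambda_{n'}$. So each token has bias at most $\lambda_{n'}$. In every realization of a block,

$$\sum_u\sum_iQ_{iu}\nu_i(f)=\sum_i\nu_i(f).$$

Take expectations and divide by $K$. By stationarity and the uniform offset, the left side becomes $\mathbb E\,w(f)$ at a fixed time. The right side becomes $\mathbb E\,\nu_1(f)$. This proves the bias bound.

*Approximating the weights.* The estimates in this step and the next are uniform over environments. By Lemmas B.1 and B.2, a token is long with probability at most $(1-p)^h$. Let $N=2L+1$ and $I=\{t-2L,\dots,t\}$. Outside an event of probability at most $2L/K+K(1-p)^h=O(n^{-2})$, the current slot lies in $(L,K-L]$ and its block has no long token. In that case $w=\frac1N\sum_{i\in I}\nu_i$.

Define the untruncated tokens $\tilde\nu_i=\sum_{j\ge0}\beta\rho_{i-j}\Pi_{i,j}e_{i-j}$. Since $\Pi_{i,j}$ is nonincreasing in $j$ and has mean $(1-\beta)^j$, these are almost surely probability measures. Also $\|\nu_i-\tilde\nu_i\|_1\le2\Pi_{i,h}$, and $\mathbb E\Pi_{i,h}^2\le(1-\beta)^h\le e^{-n^{1/6}/\rho_{\max}}$. With $\tilde w=\frac1N\sum_{i\in I}\tilde\nu_i$, it follows that

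$$\mathbb E\|w-\tilde w\|_1^2=o(1/n). \tag{10}$$

The untruncated tokens satisfy $\tilde\nu_i-\tilde\nu_{i-1}=\beta\rho_i(e_i-\tilde\nu_{i-1})$. Rearranging and summing over $I$ gives

$$N\tilde w=\sum_{i\in I}\rho_ie_i-\sum_{i\in I}\xi_i\tilde\nu_{i-1}-(\beta^{-1}-1)(\tilde\nu_t-\tilde\nu_{t-N}). \tag{11}$$

*Efficiency.* Every entry of $\tilde\nu_i$ is at most $n^{-1/3}$, so $\|\tilde\nu_i\|_2^2\le n^{-1/3}$. The second sum in (11) has orthogonal martingale increments, so its expected squared $\ell^2$ norm is $O(n^{2/3})$. The last term also has squared norm $O(n^{2/3})$. The first sum has expected squared norm $N\,\mathbb E[\rho_t^2]$. Since $N/n\to1$, (10) gives $n\,\mathbb E\|w\|_2^2=\mathbb E[\rho_t^2]+o(1)$.

*Comparison with WIS.* Now fix the environment and the update. Put $D=\Delta-\mathbb E_\pi[\Delta]$, $D_i=D(X_i)$ and $y_i=\tilde\nu_i(D)$. The variable $\rho_iD_i$ is a centered function of a finite irreducible chain. By the Poisson equation, its partial sums are a martingale with bounded increments plus a bounded term. Hence

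$$\mathbb E\Big\|\sum_{i=1}^m\rho_iD_i\Big\|_2^2=O(m). \tag{12}$$

We claim that $\mathbb E\|y_0\|_2^2\to0$ as $n\to\infty$. For fixed $m$, the recursion for $\tilde\nu_i$ gives

$$y_m=y_0+\beta\sum_{i=1}^m\rho_i(D_i-y_0)+O_m(\beta^2).$$

Take squared norms and expectations. By stationarity, $\mathbb E\|y_m\|_2^2=\mathbb E\|y_0\|_2^2$. Using $\mathbb E[\rho_i\mid\mathcal F_0]=1$ for $i\ge1$, we get

$$\mathbb E\|y_0\|_2^2=\mathbb E\Big\langle y_0,\frac1m\sum_{i=1}^m\rho_iD_i\Big\rangle+O_m(\beta)\le O(m^{-1/2})+O_m(\beta).$$

Letting $n\to\infty$ and then $m\to\infty$ proves the claim.

Apply (11) to $D$. By the claim, the martingale $\sum_{i\in I}\xi_iy_{i-1}$ has second moment $o(n)$. The last term is $O(n^{1/3})$. Using (10), (12) and $0\le n-N\le2h$,

$$w(D)=\frac1n\sum_{i=t-n+1}^t\rho_iD_i+o_{L^2}(n^{-1/2}). \tag{13}$$

As in (9), $Y=X_{\mathrm{WIS}^*}-\mathbb E_\pi[\Delta]$ equals the same average plus $(1-\bar\rho)Y$. The variable $Y$ is bounded and tends to zero in probability. Azuma's inequality gives $\|1-\bar\rho\|_{L^4}=O(n^{-1/2})$. By Hölder's inequality, $(1-\bar\rho)Y=o_{L^2}(n^{-1/2})$. Together with (13), this proves the comparison with WIS.

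*Mini-batches.* For any rule, let $\Delta'$ be one resampled update and $X$ the mini-batch average. The law of total variance gives

$$\mathbb V(X)=(1-1/k)\,\mathbb V(w(\Delta))+\mathbb V(\Delta')/k .$$

By the previous step and (12), the values of $\mathbb V(w(\Delta))$ for S-BR and IR differ by $o(1/n)$. Both rules have bias tending to zero, so their values of $\mathbb V(\Delta')$ differ by $o(1)$. ∎

### B.5 Bias of efficient rules

The lower bound rests on a tradeoff between bias and the age of the replayed data.

**Lemma B.3.** Let $z>0$, and let $1\le m\le n-1$ satisfy $4n^2z^m\le1$. Put $\Gamma=m\lceil z^{-m}\log(4n)\rceil$. There is an environment in which every rule with mean age $\ell=\sum_jj\,\mathbb E w_j\ge n-m$ has bias at least $1/(2\Gamma)$.

*Proof.* Use a pair that attains $z$ at every state, so that the ratios are i.i.d. Call $u$ a *reset* if $\rho_{u-1}=\dots=\rho_{u-m}=0$. Define a counter by $C_u=0$ at a reset and $C_u=\min(C_{u-1}+1,\Gamma)$ otherwise. The state consists of $C_u$ and the length of the current run of zero ratios, capped at $m$. The state $(0,m)$ is reachable from every state, and we keep the states reachable from it.

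Let $f(X_u)=C_u\mathbf 1\{\rho_u>0\}/\Gamma$. The target policy only takes actions with positive ratio, so $\Gamma\,\mathbb E_\pi[f]=\mathbb E C_t$. Write

$$C_u-C_{u-1}=1-Y_u-Z_u,$$

where

$$Y_u=(C_{u-1}+1)\mathbf 1\{u\text{ is a reset}\},\qquad Z_u=\mathbf 1\{u\text{ is not a reset},\ C_{u-1}=\Gamma\}.$$

By stationarity, $\mathbb E Y_u\le1$ and $\mathbb E Z_u\le\mathbb P(C_t=\Gamma)$.

We claim that for every age $0\le j\le n-1$,

$$\Gamma f(X_{t-j})+j\le C_t+\sum_{u=t-n+m+2}^tY_u+\sum_{u=t-n+2}^tZ_u+n\mathbf 1\{C_t<n\}. \tag{14}$$

If $\rho_{t-j}=0$, the left side is $j<n$, and (14) is immediate. If $\rho_{t-j}>0$, the left side equals $C_t+\sum_{u=t-j+1}^t(Y_u+Z_u)$. None of the times $t-j+1,\dots,t-j+m$ is a reset. So within this sum, $Y_u$ can be nonzero only for $u\ge t-j+m+1\ge t-n+m+2$. This proves (14).

Multiply (14) by $w_j$, sum over $j$, and take expectations:

$$\Gamma\,\mathrm{Bias}(w)\ge\ell-(n-m-1)-n\,\mathbb P(C_t=\Gamma)-n\,\mathbb P(C_t<n).$$

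Since $\Gamma\ge n$, the event $C_t<n$ requires a reset among the last $n$ times. Its probability is at most $nz^m\le1/(4n)$. The event $C_t=\Gamma$ excludes resets at $t,t-m,\dots,t-\Gamma+m$. These resets are independent, so $\mathbb P(C_t=\Gamma)\le(1-z^m)^{\Gamma/m}\le1/(4n)$. Hence $\Gamma\,\mathrm{Bias}(w)\ge\frac12$. ∎

**Proof of Theorem 3.5.** Fix $0<\varepsilon<\frac12$ and let $m=\lceil(\frac12+\varepsilon)n\rceil$. For large $n$, Lemma B.3 applies. Work in its environment, and suppose that $\mathrm{Bias}(w)<1/(2\Gamma)$, a quantity that tends to zero.

Since $\mathbb E_\pi[\rho]=\mathbb E[\rho_t^2]$, we have

$$\mathbb E\sum_jw_j\rho_{t-j}\ge\mathbb E[\rho_t^2]-\rho_{\max}\mathrm{Bias}(w).$$

Efficiency then gives

$$\mathbb E\sum_j\Big(w_j-\frac{\rho_{t-j}}n\Big)^2=\mathbb E\|w\|_2^2-\frac2n\,\mathbb E\sum_jw_j\rho_{t-j}+\frac{\mathbb E[\rho_t^2]}n=o(1/n).$$

By Cauchy–Schwarz, with $\sum_{j<n}j^2\le n^3/3$ and $\mathbb E\rho_{t-j}=1$, the mean age is $\ell=(n-1)/2+o(n)$. For large $n$ this is at least $n-m$, which contradicts Lemma B.3.

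For all large $n$, the worst-case bias is therefore at least $1/(2\Gamma)=z^{(1/2+\varepsilon)n+o(n)}$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎
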